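# Which enriched Hessians make Newton's method globally convergent for sparse ℓ₁-optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enriched second-order methods add to the Hessian of the regular term a diagonal matrix that acts as a second derivative of the $\ell_1$-norm. We ask whether this matrix can be chosen componentwise, with no curvature at optimal nonzero components, so that the full-step iteration solves strongly convex LASSO problems from every starting point. We prove that such a choice exists for the Hessians with spectrum in $(\mu,L)$ if and only if $\mu>0$ and $L<\infty$. In that case we give an explicit one, with a dimension-free global linear rate and, under strict complementarity, local quadratic convergence. Otherwise every choice fails, however irregular it is. For weighted norms, the obstruction at $\mu=0$ extends to a general class of componentwise semismooth Newton methods.

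## 1. Introduction

The $\ell_1$-penalty is a standard way of obtaining sparse solutions in regression, imaging and optimal control. Among the second-order methods designed for it are the orthant-wise methods [1, 5] and the semismooth Newton methods [10, 12]. Many of them solve, at each iteration, a linear system in which the Hessian of the regular term is modified on its diagonal. The modification of the $i$-th equation depends only on $x_i$ and $\nabla_if(x)$.

De los Reyes, Loayza and Merino [8] interpret such a diagonal as second-order information carried by the norm itself. The distributional second derivative of $|x|$ is a multiple of the Dirac mass, and they approximate it by the second derivative of a Huber function. Their reduced algorithm takes full steps with the resulting enriched Hessian, and they discuss its local convergence.

With a true second derivative, Newton's method needs no globalization on a strongly convex quadratic. This paper asks whether any enrichment, of Huber type or not, retains that property when the $\ell_1$-norm is added. We require the enrichment to vanish at optimal nonzero components, where the norm is locally linear. We call such an enrichment *exact*.

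Earlier results concern particular methods. The full-step Newton method for the min-reformulation of a complementarity problem converges globally for M-matrices [12]. For the related equation $Ax-|x|=b$, global convergence holds when $\|A^{-1}\|<1/3$ [2]. Cycles occur for P-matrices [3], even symmetric positive definite ones [7]. For general Hessians, convergence is obtained with line searches or first-order safeguards [11, 13, 20]. The recent method of [16] accepts unit steps on quadratic problems, but its subproblem has inequality constraints. To our knowledge, the question has not been studied for all componentwise methods at once. It is similar in spirit to McMullen's question on purely iterative root-finding [15].

We show that the answer depends only on what is known about the spectrum. Given bounds $0<\mu<L<\infty$, an explicit exact enrichment converges globally, however large $L/\mu$ is. It uses one linear system per iteration and no acceptance test. Without the upper bound, every exact enrichment has an orbit of period five in dimension ten. Without the lower bound every exact enrichment fails as well, although any positive amount of artificial curvature then permits global convergence.

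The counterexamples are assembled from cyclic shifts of scalar sequences. Circulant Gram matrices were used to study cycles of the heavy-ball method in [9]. The duality between periodic solutions and stability multipliers comes from control theory; see [14]. The difficulty here is that the iteration is unknown and may be discontinuous.

Section 2 describes the class of methods, and Section 3 constructs the convergent enrichment. Section 4 shows that both spectral bounds are necessary. Semismooth Newton methods are treated in Section 5.

### 1.1. Problem formulation

Fix $\beta>0$ and consider
$$\min_{x\in\mathbb R^m}\ \varphi(x):=f(x)+\beta\|x\|_1,\qquad f(x)=\tfrac12\langle x,Qx\rangle+\langle b,x\rangle. \tag{P}$$
For $0\le\mu<L\le\infty$, let $\mathcal Q(\mu,L)$ be the class of these problems, in all dimensions, with $Q$ symmetric and its spectrum in $(\mu,L)$. Each is a LASSO problem with a unique solution $\bar x$.

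In the *weighted* version, the inner product is $\sum_i\omega_ix_iy_i$ with $\omega_i>0$, the matrix $Q$ is self-adjoint for it, and the penalty is $\beta\sum_i\omega_i|x_i|$. This is the form of an $L^1$-penalty on a nonuniform mesh. Among our theorems, only Theorem 5 involves weights.

In both versions the gradient of $f$ is $v=Qx+b$. Define the lines
$$\ell_+=\{v=-\beta\},\qquad \ell_0=\{x=0\},\qquad \ell_-=\{v=\beta\}$$
in the $(x,v)$-plane, and the *branches*
$$\mathcal G_+=\ell_+\cap\{x>0\},\qquad \mathcal G_0=\ell_0\cap\{|v|<\beta\},\qquad \mathcal G_-=\ell_-\cap\{x<0\}.$$
Let $\mathcal G$ be their union together with the corners $(0,\pm\beta)$. A vector is optimal exactly when $(x_i,v_i)\in\mathcal G$ for all $i$. *Strict complementarity* means that none of these pairs is a corner.

## 2. The reduced method with a general enrichment

The pseudo-gradient of $\varphi$ has components $g(x_i,v_i)$, where
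$$g(x,v)=\begin{cases}v+\beta\,\mathrm{sign}(x)&\text{if }x\ne0,\\ \mathrm{sign}(v)\max(|v|-\beta,0)&\text{if }x=0.\end{cases}$$
A pair is *strongly active* if $x=0$ and $|v|\le\beta$. An *enrichment* is any function $\Gamma:\mathbb R^2\to[0,\infty)$, and we write $D=\beta\Gamma$. It is *exact* if it vanishes on $\mathcal G_+\cup\mathcal G_-$.

**Algorithm 1** (reduced enriched method). Given $x$, repeat:

1. Compute $v=\nabla f(x)$.
2. Find $d$ such that $d_i=0$ for the strongly active components and, for the others,
$$(Qd)_i+D(x_i,v_i)\,d_i=-g(x_i,v_i). \tag{1}$$
3. Replace $x$ by $x^+=x+d$.

The choice $\Gamma=\gamma\mathbf 1_{\{|x|\le1/\gamma\}}$ gives the reduced algorithm of [8] with the exact Hessian and fixed $\gamma$.

**Remark 1.** For $f(x)=cx^2/2$, the Huber enrichment alternates between the points $\pm\beta/(c+2\beta\gamma)$, whatever $\gamma$ is. Near a nonzero solution of a scalar problem with curvature $c$, any enrichment multiplies the error by $D/(c+D)$. An enrichment that is continuous at the points of $\mathcal G_\pm$ must therefore be exact to converge superlinearly.

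Equation (1) says that $(x_i^+,v_i^+)$ lies on a line determined by $(x_i,v_i)$. More generally, a *rule* assigns to each $p\in\mathbb R^2$ a line $\ell(p)$ that is vertical or has nonpositive slope. It defines an iteration by
$$(x_i^+,v_i^+)\in\ell(x_i,v_i),\qquad i=1,\dots,m. \tag{2}$$
This system has a unique solution because $Q\succ0$.

For an enrichment, $\ell(p)=\ell_0$ if $p$ is strongly active. Otherwise $\ell(p)$ has slope $-D(p)$ and passes through the *anchor* $(x,v-g(x,v))$. If $x\neq0$, the anchor is the point of $\mathcal G_\pm$ with the same $x$.

A *chain* is a sequence of points $p^k=(x^k,v^k)$ of the plane with $p^{k+1}\in\ell(p^k)$. An *$N$-loop* is a chain indexed by $\mathbb Z_N$. Every component of an orbit of (2) is a chain.

## 3. Convergence analysis

We construct an enrichment that takes a prescribed value $D=\varepsilon$ on $\mathcal G_\pm$. It is exact when $\varepsilon=0$.

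**Assumption 1.** The problem belongs to $\mathcal Q(\mu,L)$, where $L<\infty$, $0\le\varepsilon\le L$ and $\nu:=\mu+\varepsilon>0$.

Multiplying $\varphi$, $D$, $\mu$ and $\varepsilon$ by $1/(4L)$ leaves the iterates unchanged. In this section we therefore take $L=1/4$, so that $\nu\le1/2$. Set
$$\theta=\frac{\nu}{20},\qquad \delta=\frac{\nu^2}{400},\qquad \Lambda=\frac{10}{\nu},\qquad A=\frac{10}{\nu^2}.$$
For a pair $(x,v)$, define
$$w=x-v,\qquad r=x-\mathrm{sign}(w)\max(|w|-\beta,0),\qquad s=\big||w|-\beta\big|.$$
Thus $r$ is the proximal residual, and $s$ is the distance from $w$ to the nearest kink. Since $r$ is the median of $v-\beta$, $x$ and $v+\beta$, both $r$ and $g$ vanish exactly on $\mathcal G$, and $0<r/g\le1$ elsewhere. At pairs that are not strongly active, let
$$D(x,v)=\begin{cases}g/(\theta r)&\text{if }|r|>\delta s,\\ g/x&\text{if }|r|\le\delta s,\ |w|\le\beta,\\ \varepsilon&\text{if }|r|\le\delta s,\ |w|>\beta.\end{cases} \tag{3}$$
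A component takes a Newton-type step when its residual is small compared with its distance to a kink, and is heavily damped otherwise. The quotient $g/x$ also appears in the affine scaling of Coleman and Li [6].

We use the forward–backward envelope of [17],
$$\Phi(x)=\min_u\Big\{f(x)+\langle v,u-x\rangle+\tfrac12\|u-x\|^2+\beta\|u\|_1\Big\}=f(x)-\tfrac12\|v\|^2+\sum_iH(w_i).$$
The minimum is attained at $u=x-r$. The function $H$ equals $w^2/2$ for $|w|\le\beta$ and $\beta|w|-\beta^2/2$ otherwise. Let $\lambda_{\min}$ be the smallest eigenvalue of $Q$, and put $e=Qd$, so that $w^+-w=d-e$.

**Lemma 1.** *We have*
$$0\le\Phi(x)-\varphi(\bar x)\le\frac{\|r\|^2}{2\lambda_{\min}},\qquad \frac{\lambda_{\min}}2\|x-\bar x\|\le\|r\|\le2\|x-\bar x\|. \tag{4}$$
*Moreover, $\Phi(x+d)-\Phi(x)=\sum_i\psi_i$, where each component satisfies*
$$\psi\le(r+d/2)(d-e),\qquad\text{and}\qquad \psi=(r+e/2)(d-e)\ \text{ if }w,w^+\ge\beta. \tag{5}$$

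*Proof.* Since $Q\preceq I$, we have $\Phi(x)\ge\varphi(x-r)\ge\varphi(\bar x)$. Strong convexity and the inclusion $r-v\in\beta\,\partial\|\cdot\|_1(x-r)$ give
$$\varphi(\bar x)\ge\Phi(x)+\langle r,\bar x-x\rangle+\tfrac12\lambda_{\min}\|\bar x-x\|^2.$$
This yields the first three inequalities in (4). The last holds because soft thresholding and $I-Q$ are nonexpansive.

For (5), take $\psi=(v+e/2)(d-e)+H(w^+)-H(w)$. Then use that $H'(w)=r-v$, that $H'$ is 1-Lipschitz, and that $H$ is affine on $[\beta,\infty)$. ∎

**Proposition 1.** *Under Assumption 1, let $\pi_i=\min(|r_i|,\delta s_i)^2$ and $W(x)=\Phi(x)-\varphi(\bar x)+A\sum_i\pi_i$. Then Algorithm 1 with the enrichment (3) satisfies*
$$W(x^+)\le W(x)-\frac{\nu}{100}\|r\|^2. \tag{6}$$

*Proof.* Put $\chi_i=2d_ie_i-\mu d_i^2-4e_i^2$. The spectral bounds give $\sum_i\chi_i\ge0$. Dropping the index, it suffices to prove
$$T:=\psi+\Lambda\chi+A(\pi^+-\pi)\le-\theta r^2/5.$$
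We use $\theta\le1/40$, $\delta\le1/1600$, $A\delta=1/40$, $\Lambda=1/(2\theta)\ge20$ and $A\ge2\Lambda$.

*Case 1: $|r|>\delta s$.* Write $e=\theta a$, $\lambda=r/g\in(0,1]$ and $\rho^2=r^2+a^2$. Equation (1) gives $d=-\theta(r+\lambda\theta a)$, so $|d|$ and $|d-e|$ are at most $\frac32\theta\rho$. Consequently
$$\psi\le-\theta(r^2+ra)+2\theta^2\rho^2,\qquad \Lambda\chi\le-\theta(ra+2a^2).$$
Since $\pi=\delta^2s^2$, $s^+\le s+|d-e|$ and $\delta s<|r|$,
$$A(\pi^+-\pi)\le A\delta\big(2|r||d-e|+\delta(d-e)^2\big)\le0.08\,\theta\rho^2.$$
As $r^2+2ra+2a^2\ge\rho^2/3$, we obtain $T\le-(\frac13-0.05-0.08)\theta\rho^2\le-\theta r^2/5$.

*Case 2: $|r|\le\delta s$ and $|w|\le\beta$.* Here $r=x$ and $d=-r-\lambda e$, with $\lambda=0$ if $x=0$ and $\lambda=x/g$ otherwise. If $x\ne0$ then $|g|\ge s$, so $0\le\lambda\le\delta$. With $\rho^2=r^2+e^2$, both $|d|$ and $|d-e|$ are at most $\frac32\rho$.

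If $|w^+|\le\beta$, then $r^+=x^+=-\lambda e$. Otherwise $s^+\le|d-e|$. In both cases $\pi^+\le\frac94\delta^2\rho^2$, and hence $\psi+A\pi^+\le3\rho^2$. Also $\pi=r^2$ and $\chi\le-2re-4e^2\le r^2-3e^2$. Therefore
$$T\le(3+\Lambda-A)r^2+3(1-\Lambda)e^2\le-r^2.$$

*Case 3: $|r|\le\delta s$ and $|w|>\beta$.* By symmetry let $w>\beta$. Then $x=s+r>0$, $g=r=v+\beta$ and $\pi=r^2$. Equation (1) gives $e=-r-\varepsilon d$, whence $\chi\le-2rd-(\nu+\varepsilon)d^2$.

Suppose first that $w^+\ge\beta$. Then $r^+=-\varepsilon d$, so $A\pi^+\le\Lambda\varepsilon d^2$. With $a=r+\nu d$, it follows that $\Lambda\chi+A(\pi^+-\pi)\le-Aa^2$. The identity in (5), together with $ed\le-rd$, gives $\psi\le rd/2+r^2/2$. Thus
$$T\le\frac{ra-r^2}{2\nu}+\frac{r^2}2-Aa^2\le\Big(\frac1{160}+\frac12-\frac1{2\nu}\Big)r^2\le-\frac{r^2}3.$$

Suppose now that $w^+<\beta$. Then $s,s^+\le|d-e|$. From $|r|\le\delta|d-e|$ and $d-e=(1+\varepsilon)d+r$ we get $|d-e|\le\frac32|d|$. Hence $\psi+A\pi^+\le d^2$ and $\Lambda\chi\le\Lambda(3\delta-\nu)d^2\le-9d^2$. It follows that $T\le-Ar^2$. ∎

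**Theorem 1.** *Under Assumption 1, Algorithm 1 with the enrichment (3) converges R-linearly to $\bar x$ from every starting point. Under strict complementarity,*
$$\|x^+-\bar x\|\le\frac{\varepsilon}{\lambda_{\min}+\varepsilon}\|x-\bar x\|+O(\|x-\bar x\|^2)\qquad\text{as }x\to\bar x. \tag{7}$$
*If $\varepsilon=0$ and $\kappa=L/\mu$, the initial error is reduced by any factor $\eta\in(0,\frac12)$ within $O(\kappa^3\log(\kappa/\eta))$ iterations. The constant in this bound is absolute, and strict complementarity is not needed for it.*

*Proof.* By (4), $0\le W\le(A+1/(2\lambda_{\min}))\|r\|^2$. So (6) makes $W$ decrease geometrically, and it also gives $\|r\|^2\le100W/\nu$. Convergence follows from (4). If $\varepsilon=0$, then $\lambda_{\min}>\nu=1/(4\kappa)$ and $W\le11\|r\|^2/\nu^2$. Therefore
$$\|r^k\|^2\le1100\,\nu^{-3}\,(1-\nu^3/1100)^k\,\|r^0\|^2,$$
which, with (4), proves the iteration bound.

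For (7), let $h=x-\bar x$, let $\mathcal A$ be the zero set of $\bar x$, and let $\mathcal I$ be its complement. For small $h$, the components in $\mathcal A$ fall under Case 2 with $\lambda_i=O(\|h\|)$. Hence $\|h^+_{\mathcal A}\|=O(\|h\|)(\|h\|+\|h^+\|)$. The others fall under Case 3, so
$$(Q_{\mathcal I\mathcal I}+\varepsilon I)h^+_{\mathcal I}=\varepsilon h_{\mathcal I}-Q_{\mathcal I\mathcal A}h^+_{\mathcal A}.$$
These two relations imply (7). ∎

## 4. Periodic orbits of exact enrichments

From now on $L\in(0,\infty]$ is arbitrary. Along a chain we write
$$y^k=x^k-v^k/L,\qquad z^k=v^k+\beta,\qquad \Delta x^k=x^{k+1}-x^k,$$
and similarly $\Delta y^k$ and $\Delta v^k$. A tilde denotes subtraction of the mean over one period. The *correlation* of an $N$-loop and its transform are
$$C(\tau)=\sum_{k\in\mathbb Z_N}\tilde y^k\,\tilde v^{k+\tau},\qquad \hat C(\zeta)=\sum_\tau C(\tau)\zeta^\tau .$$

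### 4.1. From loops to orbits

**Lemma 2.** *Consider finitely many $N$-loops of a rule, $N\geq2$, with correlations $C_j$, and numbers $\omega_j>0$. Suppose that $C=\sum_j\omega_jC_j$ is even and that $\hat C(\zeta)>0$ at every $N$-th root of unity $\zeta\ne1$. Then (2) has a nonconstant $N$-periodic orbit on a weighted problem with spectrum in $(0,L)$. If the $\omega_j$ are rational, the problem can be taken unweighted.*

*Proof.* Introduce a component $(j,h)$ of weight $\omega_j$ for each loop $j$ and each $h\in\mathbb Z_N$. Set $X^k_{(j,h)}=x_j^{k+h}$, and define $V^k$ and $Y^k$ likewise. Then $\langle\tilde Y^k,\tilde V^l\rangle=C(l-k)$. This circulant matrix is symmetric and positive semidefinite, and its kernel consists of the constant vectors.

Let $Y$ and $V$ have the columns $\tilde Y^k$ and $\tilde V^k$, $1\le k<N$. It follows that $G=Y^*V$ is symmetric positive definite, which is the classical condition for multiple secant equations [18]. With $\Pi$ the orthogonal projector onto $(\operatorname{range}V)^\perp$ and any $t>0$, put
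$$R=YG^{-1}Y^*+t\Pi,\qquad Q=(R+I/L)^{-1}. \tag{8}$$
If $\langle u,Ru\rangle=0$, then $u=Va$ and $Ga=Y^*u=0$. Hence $R\succ0$, and $Q$ has spectrum in $(0,L)$.

Since $RV=Y$, we have $Q\tilde X^k=\tilde V^k$ for $1\le k<N$. Summing gives the same identity for $k=0$. Thus $V^k=QX^k+b$ for a fixed $b$. Each component is a chain, so $(X^k)$ is an orbit. It is nonconstant because $G\neq0$. Rational weights can be scaled to integers and realized by repeating the loops. ∎

### 4.2. Necessity of an upper bound

**Theorem 2.** *For every exact enrichment and every $\mu\ge0$, Algorithm 1 has an orbit of period five on a problem of dimension ten in $\mathcal Q(\mu,\infty)$.*

*Proof.* Take $L=\infty$, so that $y=x$. Let $t>0$, $D_0=D(0,-3\beta)$ and $\eta=2tD_0/\beta$. Consider the following two sequences, listed for $k=0,\dots,4$:
$$\begin{aligned}x&=t\,(0,4,4,2,0),& v&=(-3\beta,\,-\beta-4tD_0,\,-\beta,\,-\beta,\,-\beta),\\ x&=t(1+\eta)(-1,-1,1,1,1),& v&=(-\beta,\,\beta,\,\beta,\,-\beta,\,-\beta).\end{aligned} \tag{9}$$
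Both are loops. The initial step of the first follows the line $v=-\beta-D_0x$. Every other step goes to an anchor, or moves along $\ell_\pm$ from a point of $\mathcal G_\pm$, or moves along $\ell_0$ from a strongly active point.

Up to additive constants, their correlations at $\tau=-2,\dots,2$ are
$$-4\beta t\,(2+\eta,\ 2+2\eta,\ 2\eta,\ 0,\ 1)\qquad\text{and}\qquad4\beta t(1+\eta)\,(1,\ 1,\ 0,\ -1,\ 0).$$
Up to a constant, the sum is $4\beta t\,(0,-\eta,1-2\eta,-\eta,0)$. It is even, and its transform is positive when $\eta<1/4$. Lemma 2 therefore applies with unit weights.

Use the same $t$ in (8). As $t\to0$, the matrices $Y/t$ stay bounded and $G/t$ tends to a positive definite matrix. Hence $Q^{-1}=R=O(t)$, and $Q\succ\mu I$ for small $t$. ∎

### 4.3. Necessity of a lower bound

Let $L<\infty$. A rule may now damp its steps according to $L$, and we obtain the loops by a separation argument. We formulate it for general rules, since it is needed again in Section 5.

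**Assumption 2.**

1. $\ell(p)=\ell_\pm$ for $p\in\mathcal G_\pm$.
2. The only horizontal lines used by the rule are $\ell_+$ and $\ell_-$.
3. The iteration converges to the solution of every scalar problem $v=cx+b$ with $0<c<L$, from every starting point.

Exact enrichments satisfy the first two conditions. If the third fails, we already have a counterexample. If it holds, then $p\notin\ell(p)$ for all $p\notin\mathcal G$.

Fix $p_*=(1,-\beta)$. A *path* is a chain $(p^k)_{k\le K}$ that equals $p_*$ for all sufficiently negative $k$. An *excursion* is a chain indexed by $\mathbb Z$ that equals $p_*$ for large $|k|$. We may replace a rule by its reflection $p\mapsto-\ell(-p)$, which preserves all our hypotheses and conclusions.

**Lemma 3.** *Under Assumption 2, after a reflection if necessary, the following statements hold.*

1. *There are $n_0$ and $C_0$ such that every path can be continued to $p_*$ by $n_0$ points with $|v|\le C_0$.*
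2. *There are a branch $\mathcal G_\pm$ reached by some path and a point $q\in\ell_\pm$, with the same sign, such that $\ell(q)$ is not horizontal.*

*Proof.* A nonhorizontal line of the rule crosses $\ell_+$ at an abscissa $x_1$ and $\ell_-$ at an abscissa $x_2\le x_1$. If it misses both $\mathcal G_+$ and $\mathcal G_-$, then $x_1=x_2=0$. Thus every line of the rule other than $\ell_0$ meets $\mathcal G_+\cup\mathcal G_-$. The line $\ell_0$ contains $(0,2\beta)$, whose own line is not $\ell_0$. So any chain can be continued to $\mathcal G_+\cup\mathcal G_-$ by at most two points with $|v|\le2\beta$.

If some chain leads from $\mathcal G_-$ to $\mathcal G_+$, fix one. It can be used from every point of $\mathcal G_-$, and the first statement follows. Otherwise every chain starting in $\mathcal G_-$ can be returned to $\mathcal G_-$, and we reflect.

For the second statement, let $q_\pm=\mp(2\beta/L,\beta)\in\ell_\pm$. If $\ell(q_+)$ is not horizontal, take $q=q_+$. Otherwise $\ell(q_+)=\ell_-$, so a path reaches $\mathcal G_-$. If $\ell(q_-)$ were also horizontal, it would be $\ell_+$, and the iteration for $v=Lx/2$ would alternate between $q_+$ and $q_-$. Hence we may take $q=q_-$. ∎

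Let $\mathcal V_N$ be the space of real functions on $\mathbb Z_N$ with sum zero. Let $\mathcal K_N\subset\mathcal V_N$ be the convex cone generated by the correlations of $N$-loops. Let $\mathcal P_N\subset\mathcal V_N$ be the cone of even functions with nonnegative transform.

**Proposition 2.** *Let Assumption 2 hold, and suppose that $\mathcal K_N-\mathcal P_N\ne\mathcal V_N$ for infinitely many $N$. Then there are real numbers $a_0,\dots,a_n,\sigma$, not all zero, such that $\sum_ja_j\cos j\vartheta\ge0$ for all $\vartheta$ and every excursion satisfies*
$$E:=\sum_k\Big(u^k\,\Delta y^k+\sigma\,\frac{z^k+z^{k+1}}2\,\Delta x^k\Big)\le0,\qquad u^k:=\sum_{j=0}^na_j\,\Delta v^{k-j}. \tag{10}$$

*Proof.* A convex cone other than $\mathcal V_N$ lies in a closed half-space. For each such $N$ we thus obtain $M_N\in\mathcal V_N$, of unit Euclidean norm, whose scalar product is nonpositive on $\mathcal K_N$ and nonnegative on $\mathcal P_N$. This means that $\operatorname{Re}\hat M_N\ge0$ at the $N$-th roots of unity and that
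$$\sum_{k,\tau}M_N(\tau)\,y^kz^{k+\tau}\le0\qquad\text{for every $N$-loop}. \tag{11}$$
Suppose that $p^{k-1}$ and $p^k$ lie on the same branch $\mathcal G_\pm$. Replacing $x^k$ by $x^k\pm t$, with $t>0$, gives another loop. Letting $t\to\infty$ in (11) yields
$$\pm\sum_\tau M_N(\tau)\,z^{k+\tau}\le0. \tag{12}$$

We first bound the support of $M_N$. Fix a chain from $p_*$, at time $0$, to the point $q$ of Lemma 3. At the next time, say $j$, the value $v^j$ can be any real number. Return to $p_*$ at time $n_1=j+n_0$ with $|v|\le C_0$, and stay there until time $N>2n_1+1$. For $n_1<k\le N$, inequality (12) holds with $z^j$ arbitrary and all other values bounded. Hence $M_N(j-k)=0$. The support of $M_N$ therefore lies in $[-n_1,n_1]$, independently of $N$.

A subsequence converges to some $M\ne0$ supported in this interval. It satisfies $\hat M(1)=0$ and $\operatorname{Re}\hat M\ge0$ on the unit circle. An excursion can be closed into an $N$-loop for all large $N$. So (11) and (12) hold for $M$ and all excursions.

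Suppose that the largest $T$ with $M(T)\ne0$ is at least $2$. Take an excursion that stays for a long time on the branch given by Lemma 3, visits $q$ at time $0$, and has an arbitrary value $v^1$. At $k=1-T$, inequality (12) reads $\pm M(T)(v^1-v^0)\le0$, which cannot hold for all $v^1$. Thus $M(\tau)=0$ for $\tau\ge2$.

With $\sigma=-\hat M'(1)$, division by the double zero at $\zeta=1$ now gives
$$\hat M(\zeta)=\frac\sigma2(\zeta^{-1}-\zeta)+(2-\zeta-\zeta^{-1})\sum_{j=0}^na_j\zeta^{-j}.$$
Taking real parts on the unit circle proves the cosine inequality. The two terms correspond in (11) to $\frac\sigma2\sum(z^k+z^{k+1})\Delta y^k$ and $\sum u^k\Delta y^k$. In the first we may replace $\Delta y^k$ by $\Delta x^k$, because $\sum(z^k+z^{k+1})\Delta v^k=0$. ∎

We choose $n$ so that $a_n\ne0$ whenever $n\ge1$.

**Lemma 4.** *In the setting of Proposition 2, every path satisfies the following inequalities at indices preceding its last one:*
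$$u^k+\sigma z^k/2\le0\qquad\text{if }\ell(p^k)=\ell_+, \tag{13}$$
$$a_nz^i\ge0\qquad\text{if }n\ge1\text{ and }p^{i+1}\in\mathcal G_+. \tag{14}$$

*Proof.* After $p^k$, continue with $n+1$ copies of $(t,-\beta)$ and then stay at $p_*$. The value $E$ is affine in $t>0$ with slope $u^k+\sigma z^k/2$, which proves (13). For (14), stay at $p^{i+1}$ and apply (13) at $k=i+n$, where $u^k=-a_nz^i$ and $z^k=0$. ∎

**Theorem 3.** *For every exact enrichment and every $L\in(0,\infty)$, Algorithm 1 fails on a problem in $\mathcal Q(0,L)$. Either it fails to converge to the solution of a scalar problem from some starting point, or it has a nonconstant periodic orbit.*

*Proof.* We may suppose that Assumption 2 holds. We claim that $\mathcal K_N-\mathcal P_N=\mathcal V_N$ for all large $N$. If not, Proposition 2 applies.

Paths can follow both loops in (9). The first enters $\mathcal G_+$ from a point with $z<0$, and the second from a point with $z>0$. By (14), $n=0$, and then $a_0\ge0$. Along a scalar problem with slope $c\in(0,L)$ we have
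$$\Delta y^k=\Big(\frac1c-\frac1L\Big)\Delta v^k,\qquad\frac{z^k+z^{k+1}}2\,\Delta x^k=\frac{(z^{k+1})^2-(z^k)^2}{2c}. \tag{15}$$

Consider the excursion that goes from $p_*$ to $(0,-\beta)$ and then to $(0,-2\beta)$. It next follows the iteration for $v=cx-2\beta$ for many steps, moves to the anchor, and returns to $p_*$. The iterates tend to $(\beta/c,-\beta)$, so the contribution of the anchor step tends to zero. In the limit, (10) and (15) give
$$0\ge-a_0\beta^2/L-\sigma\beta^2/(2c).$$
Letting $c\to0$ shows that $\sigma\ge0$.

Next fix $c$. Go from $p_*$ to $(-3\beta/c,-\beta)$, follow $v=cx+2\beta$ for many steps, and move to the anchor in $\mathcal G_-$. Then go to $(3\beta/c,\beta)$, follow $v=cx-2\beta$ for many steps, and return to $p_*$ through the anchor. In the limit, the coefficient of $\sigma$ in (10) is $8\beta^2/c$. The coefficient of $a_0$ is at least the contribution of the first scalar step, which is positive. Hence $a_0=\sigma=0$, a contradiction. This proves the claim.

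It remains to obtain rational weights. Take a large even $N=2h+2$. Consider the loop with $v^1=v^2=\beta$ and all other $v^k=-\beta$, in which
$$x^0=x^1<0,\qquad x^2=x^3>0,\qquad x^k>0\ \text{ otherwise}.$$
Its correlation $C_*$ satisfies
$$C_*(\tau)-C_*(-\tau)=2\beta\,(x^{1-\tau}+x^{2-\tau}-x^{1+\tau}-x^{2+\tau}),\qquad1\le\tau\le h.$$
This is an invertible triangular affine function of the free values $x^0,x^{-1},\dots,x^{1-h}$. Any small change in the odd part of $C_*$ can therefore be produced by a small change in the loop.

Let $J=\mathbf 1_{\{0\}}-1/N$, whose transform equals $1$ at all roots $\zeta\ne1$. By the claim, $J-C_*\in\mathcal K_N-\mathcal P_N$. Hence
$$C_*+\sum_j\omega_jC_j=J+P$$
for finitely many loops, numbers $\omega_j>0$ and some $P\in\mathcal P_N$. Replace the $\omega_j$ by nearby rationals, and adjust $C_*$ so that the sum is even again. Its transform remains positive at the roots $\zeta\neq1$, and Lemma 2 applies. ∎

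Theorems 1–3 together answer the question of the introduction.

**Theorem 4.** *Let $0\le\mu<L\le\infty$. There is an exact enrichment for which Algorithm 1 converges to the solution of every problem in $\mathcal Q(\mu,L)$, from every starting point, if and only if $\mu>0$ and $L<\infty$.*

**Remark 2.** Letting the enrichment also depend on $Q_{ii}$ does not avoid Theorem 3. Fix $c\in(0,L)$, and take a counterexample for the enrichment used when $Q_{ii}=c$. Repeat each component $l$ times and use the matrix
$$Q\otimes P_l+\operatorname{diag}(c_i)\otimes(I-P_l),\qquad P_l=\frac{\mathbf 1\mathbf 1^\top}{l},\qquad c_i=\frac{lc-Q_{ii}}{l-1}.$$
The repeated orbit is again an orbit. For large $l$ the spectrum lies in $(0,L)$, every diagonal entry equals $c$, and the other entries are $O(1/l)$.

## 5. The obstruction for semismooth Newton methods

The pseudo-gradient on the right-hand side of (1) is not the cause of the failure. We now allow any rule with the following properties. Convergence of lines means convergence of their normalized coefficients.

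**Assumption 3.**

1. At each point $p$ of $\mathcal G_+$, $\mathcal G_0$ or $\mathcal G_-$, the rule is continuous, and $\ell(p)$ is the line containing that branch.
2. The only horizontal lines used by the rule are $\ell_+$ and $\ell_-$.
3. The function $p\mapsto\operatorname{dist}(p,\ell(p))$ is bounded away from zero near each point of $(\ell_+\cup\ell_-)\setminus\mathcal G$.

Newton's method for a reformulation $F(x_i,v_i)=0$ takes as $\ell(p)$ the zero set of the linearization of $F$ at $p$. Suppose that $F$ is locally Lipschitz, has zero set $\mathcal G$, and is $C^1$ near the branches. If the selected generalized gradients are nonzero and have nonnegative entries, then conditions 1 and 3 hold.

Condition 2 holds for the reformulation $\max(\min(\tau(v+\beta),x),\tau(v-\beta))$ of [5, 8], for every $\tau>0$. It also holds for the nested Fischer–Burmeister function [4],
$$F(x,v)=-\phi\big(-\phi(x,v+\beta),\,\beta-v\big),\qquad\phi(a,b)=a+b-\sqrt{a^2+b^2},$$
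because its derivative in $x$ is positive outside the closure of $\mathcal G_+\cup\mathcal G_-$.

**Theorem 5.** *Let a rule satisfy Assumption 3, and let $0<L<\infty$. Then (2) either fails to converge to the solution of a scalar problem in $\mathcal Q(0,L)$ from some starting point, or has a nonconstant periodic orbit on a weighted problem with spectrum in $(0,L)$.*

*Proof.* Suppose that neither occurs. Then Assumption 2 holds. By Lemma 2, the function $J$ of the previous proof does not belong to $\mathcal K_N-\mathcal P_N$ for any $N\ge2$. So Proposition 2 and Lemma 4 apply.

For a path ending at time $K$, let $E$ be the sum in (10) over $k<K$. A sequence of paths *settles at* $p$ if their last $n+1$ points all tend to $p$. Let $U(p)\in[-\infty,\infty]$ be the supremum of $\limsup E$ over such sequences. This is a storage function in the sense of [19]. It replaces the anchors used in Theorem 3.

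*Step 1: following a scalar problem.* Let a path end at time $0$ with value $E$. Put $\eta=\max_{1\le j\le n}|\Delta v^{-j}|$, with $\eta=0$ if $n=0$. Continue the path by the iteration for the scalar problem through $p^0$ with slope $c\in(0,L)$. Let $\bar p$ be the solution pair and $\bar z$ its $z$-value. We claim that
$$U(\bar p)\ge E+\Big(\frac1c-\frac1L\Big)\big(\alpha(\Delta v^0)^2-\alpha'\eta^2\big)+\sigma\,\frac{\bar z^2-(z^0)^2}{2c}. \tag{16}$$
Here $\alpha,\alpha'\ge0$ depend only on the $a_j$, and $\alpha>0$ unless all $a_j$ vanish.

If all $a_j$ vanish, (16) follows from (15) with $\alpha=\alpha'=0$. Otherwise the Fejér–Riesz theorem gives
$$\sum_ja_j\cos j\vartheta=\Big|\sum_{j=0}^nh_je^{\mathrm ij\vartheta}\Big|^2,\qquad h_0\ne0.$$
For $K>n$, let $\xi_k=\Delta v^k$ when $0\le k<K$, and $\xi_k=0$ otherwise. The terms of $\sum_{k=0}^{K-1}u^k\Delta v^k$ that involve only $\xi$ sum to $\|h*\xi\|^2$. The entries $0,\dots,n$ of $h*\xi$ are an invertible triangular function of $\xi_0,\dots,\xi_n$. Hence $\|h*\xi\|^2\ge2\alpha\sum_{k\le n}\xi_k^2$ for some $\alpha>0$. By Young's inequality, the remaining terms are at least $-\alpha\sum_{k\le n}\xi_k^2-\alpha'\eta^2$. Using (15) and letting $K\to\infty$ proves (16).

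*Step 2: the function $U$ on the branches.* If paths settle at a point $p$ of a branch, their last lines tend to the line of that branch. We can therefore append a point tending to any prescribed point $p'$ of this line. If $p'$ lies on the branch, we can append further points tending to $p'$, so that the paths settle there.

On $\ell_+$ the added value tends to $0$. On $\ell_0$ it tends to $-a_0|p'-p|^2/L$, and within $\mathcal G_0$ this loss can be made arbitrarily small by subdividing the move. Hence $U$ has a constant value $U_+$ on $\mathcal G_+$ and a constant value $U_0$ on $\mathcal G_0$. The constant path shows that $U_+\ge0$.

Moreover, $U_0<\infty$. Otherwise a diagonal argument gives paths settling at $(0,0)$ with $E\to\infty$. Each last line either equals $\ell_0$ or meets $\mathcal G_+\cup\mathcal G_-$ near a corner. In the latter case we append that intersection point. Every path now ends at a point whose line is $\ell_0$, $\ell_+$ or $\ell_-$. By Lemma 3, it can be completed to an excursion by a continuation that depends only on this line. The added value is bounded, which contradicts (10).

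*Step 3: $\sigma<0$.* Take paths settling on $\mathcal G_+$, append a point tending to $(-2\beta/L,-\beta)$, and apply (16) with $c=L/2$. The solution pairs lie in $\mathcal G_0$ and tend to $(0,0)$. By condition 3, eventually $|\Delta v^0|\ge\lambda$ for a fixed $\lambda>0$. Therefore
$$U_0\ge U_++(\alpha\lambda^2+\sigma\beta^2)/L.$$
In particular, $U_0$ and $U_+$ are both finite.

Conversely, take paths settling at $(0,-\beta+t)$ with small $t>0$. Append a point tending to $(0,-\beta-t)$ and apply (16) with $c=L/2$. The solution pairs lie in $\mathcal G_+$, and we obtain $U_+\ge U_0-O(t^2)$. Thus $U_+\ge U_0$, and so $\alpha\lambda^2+\sigma\beta^2\le0$. Since the coefficients in (10) are not all zero, $\sigma<0$.

*Step 4: the contradiction.* Choose $0<t'<t<\beta$. If $n\ge1$, require also that
$$\alpha't^2\le\alpha\beta^2,\qquad t'\big(\max_j|a_j|+|\sigma|\big)<|a_n|\,t. \tag{17}$$
Since $U_0$ is finite, some paths settle at $(0,-\beta+t)$. Their last lines are nearly vertical. We can thus fix a path whose last $n+1$ points have $z=t$ exactly and whose last line is not horizontal.

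Append points with $z=-t'$ until either $n+1$ have been appended or the last line is horizontal. Let $j\ge1$ be their number, $p^i$ the last point, and $E$ the value of the resulting path.

Suppose that $j=n+1$, or that $j\le n$ and $\ell(p^i)=\ell_-$. Apply (16) with $i$ as the origin of time. In the first case $\eta=0$. In the second, $\eta\le2t$ and the first increment of $v$ exceeds $2\beta$. In both cases the middle term of (16) is nonnegative. For all small $c$ the solution pair lies in $\mathcal G_+$, so
$$U_+\ge E+|\sigma|\,t'^2/(2c).$$
Letting $c\to0$ contradicts the finiteness of $U_+$.

The remaining case is $j\le n$ and $\ell(p^i)=\ell_+$. Continue the path by staying at $p_*$. Since $z^i<0$, inequality (14) gives $a_n<0$. At $k=i+n-j\ge i$ we have $\ell(p^k)=\ell_+$, $|z^k|\le t'$ and
$$u^k=|a_n|(t+t')+a_{n-j}\,t'.$$
By (17), $u^k+\sigma z^k/2>0$. This contradicts (13). ∎

## 6. Conclusions

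No exact componentwise second derivative of the $\ell_1$-norm makes the full-step enriched method converge on all strongly convex LASSO problems. Such a derivative exists precisely when it may depend on a positive lower bound and a finite upper bound for the spectrum. With only the upper bound, global convergence can be obtained from an arbitrarily small artificial curvature, at the cost of a linear local rate. For weighted norms, changing the semismooth reformulation within Assumption 3 does not remove the obstruction.

The negative results concern convergence from every starting point. We have not shown that the periodic orbits attract, and Theorems 3 and 5 give no bound on their period or dimension. They do not cover methods with memory, an orthant projection, or information shared between components, such as a line search or the adaptive parameter of [8]. The constants in (3) were chosen for the proof, and we do not claim that the exponent $3$ in Theorem 1 is optimal.
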